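# Online Multicommodity Routing with Arbitrary Price Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commodities arrive one at a time and must be routed irrevocably in a network with $m$ edges and load dependent prices. Harks, Heinz, and Pfetsch showed that no online algorithm is competitive if the price functions are unrestricted. We prove that in undirected networks polylogarithmic resource augmentation removes this obstacle. For splittable demands and all continuous nondecreasing price functions, there is a deterministic online algorithm that pays no more than the offline optimum for demands larger by a factor $O(\log^3 m\,(\log\log m)^2)$. This algorithm comes from linear programs of exponential size; a greedy variant loses one more factor $\log m$. A factor $\Omega(\log^2 m)$ is necessary on grids, and $\Omega(m)$ is necessary in directed networks. For one source and one destination the best factor is $\Theta(\log m)$. Finally, we obtain the factor $O(\log^4 m\,(\log\log m)^2)$ for unsplittable routings in undirected networks.

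## 1. Introduction

In the online multicommodity routing problem of Harks, Heinz, and Pfetsch [7], the price of an edge rises with its load. Each commodity has to be routed before the next one is known, and its flow is never changed. They prove that the greedy algorithm SEQ is 4-competitive for affine prices, and that no algorithm is competitive for general prices. They ask which other price functions and networks admit positive results, and whether demands can be routed unsplittably.

We study what can be guaranteed for *all* price functions. Costs cannot be compared directly, because a slight overload may be arbitrarily expensive. Roughgarden and Tardos [15] met the same difficulty for selfish routing and compared with an optimum that carries more traffic. Following them, we say that an algorithm has *augmentation* $\alpha$ if it never pays more than the offline optimum for $\alpha$ times the demands. The question is how small $\alpha$ can be in terms of the size of the network alone.

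Earlier bounds depend on the price functions. For polynomials of degree $d$ with nonnegative coefficients, SEQ is $(d+1)^{d+1}$-competitive; see Harks, Heinz, Pfetsch, and Vredeveld [8], who also treat augmentation and unsplittable routings for this class. Power functions are studied further in [6, 12]. The framework of Azar et al. [2] for convex objectives likewise needs a growth bound.

Another line of research minimizes a norm of the loads. Logarithmic ratios are known for congestion [1] and for load balancing with Orlicz norms [10, 11]. Such methods suit our problem when the optimal cost is known, since the loads within a given budget then form a fixed convex set. When the budget grows, however, this set changes its shape. New edges become affordable and the optimum moves old commodities onto them, while the online flows stay in place. Doubling a guess of the optimum gives a loss that depends on the number of doublings, and hence on the prices. A related difficulty occurs in the incremental flows of Hartline and Sharp [9].

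Our main result, Theorem 3.7, is that augmentation $O(\log^3 m\,(\log\log m)^2)$ suffices in every undirected network. We know of no earlier polylogarithmic bound that is independent of the price functions. The table summarizes our results for continuous nondecreasing prices.

| Setting | Necessary | Sufficient |
|---|---|---|
| undirected, splittable | $\Omega(\log^2 m)$ | $O(\log^3 m\,(\log\log m)^2)$ |
| undirected, unsplittable | $\Omega(\log^2 m)$ | $O(\log^4 m\,(\log\log m)^2)$ |
| one source and destination, splittable | $\Omega(\log m)$ | $O(\log m)$ |
| directed, splittable | $\Omega(m)$ | |

The main proof uses duality to obtain random edge lengths that form a supermartingale. This viewpoint is taken from Kesselheim, Molinaro, Patton, and Singla [10]. We then partition the resulting metrics backwards in time. The partitions combine Seymour's choice of radii [16], Bartal's exponential distribution [3], and the repeated removal of the smaller side used in decremental algorithms [4, 5]. The central new step is Lemma 3.6. It tracks the progress of the partitions by a concave function of the distances, which prevents the logarithmic loss of online routing from multiplying the other losses.

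Section 2 describes the problem. Section 3 treats splittable and Section 4 unsplittable routings. Open questions follow in Section 5.

## 2. Problem Description

We are given a connected network $G=(V,E)$ with $n$ nodes and $m$ edges, undirected unless stated otherwise. Each edge has a continuous nondecreasing price function $p_e:\mathbb R_+\to\mathbb R_+$, known in advance. A sequence $\sigma$ of commodities $(s_k,t_k,d_k)$ is revealed online. Commodity $k$ is routed by distributing its demand $d_k>0$ over $s_k$–$t_k$ paths.

The *load* $f_e$ is the total flow on the paths that contain $e$. Each commodity pays the integral of the price over the load it adds. The payments therefore sum to

$$C(f)=\sum_{e\in E}P_e(f_e),\qquad P_e(z)=\int_0^z p_e(y)\,dy .$$

Let $\mathrm{OPT}(\sigma)$ be the minimum cost of an offline routing. The sequence $\lambda\sigma$ arises by multiplying all demands by $\lambda$. An online algorithm ALG has *augmentation* $\alpha$ if

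$$\mathrm{ALG}(\sigma)\le \mathrm{OPT}(\alpha\sigma)\qquad\text{for all }\sigma. \tag{1}$$

A flow of value $d$ is *thick* if each of its paths carries at least $d/(2m)$.

**Lemma 2.1.**

1. *The quotient $P_e(z)/z$ is nondecreasing. If $\sigma$ is partitioned into subsequences $\sigma_q$, then $\sum_q\mathrm{OPT}(\sigma_q)\le\mathrm{OPT}(\sigma)$.*
2. *If $f_e\le\lambda\max_q f^q_e$ for all $e$, then $C(f/\lambda)\le\sum_qC(f^q)$.*
3. *An online algorithm that always satisfies $C(f/\lambda)\le\mathrm{OPT}(\mu\sigma)$ yields one with augmentation $\lambda\mu$.*
4. *Every flow for one commodity can be made thick while at most doubling each load.*

*Proof.* Each $P_e$ is convex with $P_e(0)=0$, hence superadditive. This gives 1. Monotonicity gives 2. For 3, run the algorithm on $\lambda\sigma$ and divide its flows by $\lambda$. For 4, cancel cycles and decompose the flow into at most $m$ paths. Delete those carrying less than $d/(2m)$ and scale up the rest. □

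**Remark 2.2.** Replacing random flows by their expectations does not increase the expected cost. Our lower bounds therefore extend to randomized algorithms. Their proofs also remain valid if the right side of (1) is multiplied by any fixed constant.

## 3. Competitive Analysis with Resource Augmentation

We begin with directed networks. Call an edge *steep* if its price is $\Lambda\max\{0,z-1\}$. It is free up to load 1, and any fixed larger load becomes arbitrarily expensive as $\Lambda$ grows.

**Proposition 3.1.** *In directed networks with $m=2K+1$ arcs and a common destination, no augmentation $\alpha<K$ can be guaranteed.*

*Proof.* Take nodes $s_1,\dots,s_K,w,t$. The arcs $(s_k,w)$ are free, $(s_k,t)$ has constant price $W^k$, and $(w,t)$ is steep. Commodity $k$ has demand $1/\alpha$ from $s_k$ to $t$.

Let $\sigma_k$ be the prefix of length $k$. Sending only its last commodity through $w$ gives $\mathrm{OPT}(\alpha\sigma_k)\le2W^{k-1}$ for $W\ge2$. By (1), the algorithm puts at most $2/W$ on $(s_k,t)$. The final load of $(w,t)$ is thus at least $K/\alpha-2K/W$, which exceeds 1 for large $W$. A large $\Lambda$ now contradicts (1). □

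### 3.1. Capacities and Constant Prices

The upper bound for undirected networks rests on the following finite problem. A *link instance* of size $N\ge16$ consists of:

- a connected undirected multigraph with $2\le n\le N$ nodes and at most $N$ edges, called links;
- a capacity $u_e>0$ and a unit price $r_e\ge0$ for each link;
- a finite family $\mathcal H$ of nonempty sequences of at most $N$ commodities, closed under taking nonempty prefixes;
- budgets $B(\sigma)\ge0$ for $\sigma\in\mathcal H$, which do not decrease when $\sigma$ is extended.

Every $\sigma\in\mathcal H$ must have a routing whose load $x$ satisfies $x\le u$ and $r\cdot x\le B(\sigma)$. The routings of a sequence and of its prefixes may be unrelated. We write $L=\ln N$ and $\gamma=\ln L$.

**Theorem 3.2.** *For every link instance there is a deterministic online algorithm whose load $f$ satisfies*

$$f\le\beta u\quad\text{and}\quad r\cdot f\le\beta B(\sigma)\qquad\text{for all }\sigma\in\mathcal H,$$

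*where $\beta=O(L^3\gamma^2)$.*

The proof needs four lemmas. The first is a randomized form of region growing [3, 16].

**Lemma 3.3.** *Let $\rho$ be a pseudometric on a set $X$ with $|X|\le N$, and let $\Delta>0$. There is a random partition of $X$ into some removed sets and one remainder such that:*

1. *All parts have diameter at most $\Delta$, and each removed set has at most $|X|/2$ elements.*
2. *Points with $\rho(v,w)\le\Delta/(2N)$ are never separated.*
3. *Let $\pi(v)=\ln(|X|/|X_v|)$, where $X_v$ is the part containing $v$. For some $\kappa=O(\gamma)$,*

$$\Pr[v,w\text{ are separated}]\le\kappa\,\frac{\rho(v,w)}{\Delta}\,\mathbb E[\pi(v)+\pi(w)].$$

*Proof.* Replace all distances of at most $\Delta/(2N)$ by zero and take shortest paths. This gives a pseudometric $\rho'$ with $\rho-\Delta/2\le\rho'\le\rho$. Balls and diameters below refer to $\rho'$.

Start with $U=X$, and repeat the following step while $U$ has diameter greater than $\Delta/2$. There are two disjoint closed balls of radius $\Delta/4$ in $U$. One of them, with center $z$, has at most $|U|/2$ points. Let $U_r$ be the ball of radius $r$ around $z$ in $U$, and put $g(r)=\ln(|U|/|U_r|)$. On $[0,\Delta/4]$ this function is nonincreasing, with values in $[\ln2,\ln N]$.

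Divide $[0,\Delta/4]$ into $H=\lceil\log_2\log_2N\rceil$ intervals of length $\delta=\Delta/(4H)$. One of them, $[a,a+\delta]$, satisfies $g(a)\le2g(a+\delta)$. Write $g=g(a+\delta)$. Draw $\xi\in[a,a+\delta]$ with density proportional to $e^{-3g(\xi-a)/\delta}$, and remove $S=U_\xi$ from $U$.

Properties 1 and 2 are immediate. For property 3, consider one step. Let $\pi'(v)$ be $\ln(|U|/|S|)$ if $v\in S$, and $\ln(|U|/|U\setminus S|)$ otherwise. In the first case $\pi'(v)\ge g\ge e^{-2g}$. In the second, $\pi'(v)\ge|S|/|U|\ge e^{-2g}$. The density of $\xi$ at $r\in[a,a+\delta]$ is

$$\frac{3g}{\delta}\Big(\Pr[\xi\ge r]+\frac{e^{-3g}}{1-e^{-3g}}\Big)\le\frac3\delta\big(g\Pr[\xi\ge r]+e^{-2g}\big).$$

For $r\ge\rho'(z,v)$ this is at most $(6/\delta)\,\mathbb E\pi'(v)$. If $\rho'(z,v)\le\rho'(z,w)$, the step therefore separates $v$ and $w$ with probability at most $(6/\delta)\rho(v,w)\,\mathbb E\pi'(v)$. The values $\pi'(v)$ of successive steps add up to $\pi(v)$. Hence property 3 holds with $\kappa=24H$. □

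**Dual lengths.** We may assume that all budgets are positive powers of two. Indeed, we can round $\max\{B(\sigma),\varepsilon\}$ up, lose a factor 2, and let $\varepsilon\to0$ by compactness.

An online algorithm chooses a flow for the last commodity of each $\sigma\in\mathcal H$. Finding the best factor $\beta^*$ is thus a linear program. Index its constraints by pairs $(\sigma,c)$, where $c$ is a link or $c=0$. The *ratio* of such a constraint is $f_c/u_c$ for a link, and $r\cdot f/B(\sigma)$ for $c=0$. By duality, there is a probability distribution on these pairs under which the smallest expected ratio of an online algorithm is $\beta^*$.

Draw $(\sigma,c)$ from this distribution, and let $\tau$ be the length of $\sigma$. For $1\le k\le N+1$, let $\mathcal F_k$ be generated by the prefix of length $\min\{k,\tau\}$. Define

$$M_k(e)=\Pr[\tau\ge k,\ c=e\mid\mathcal F_k],\qquad
\theta_k=\mathbb E\Big[\frac{\mathbf 1\{\tau\ge k,\ c=0\}}{B(\sigma)}\;\Big|\;\mathcal F_k\Big].$$

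Let $\rho_k$ be the shortest path pseudometric for the link lengths $M_k(e)/u_e+\theta_kr_e$. Both $M_k(e)$ and $\theta_k$ are nonnegative supermartingales. So is each $\rho_k(v,w)$, because distances are concave and nondecreasing in the lengths.

The flow of commodity $k$ is $\mathcal F_k$-measurable. The expected ratio is therefore minimized by shortest paths, and

$$\beta^*=\mathbb E\sum_{k\le\tau}d_k\,\rho_k(s_k,t_k). \tag{2}$$

We will use the maximal inequality: for a nonnegative supermartingale $Y$ and a stopping time $T$,

$$\Pr\big[\max_{k\ge T}Y_k>a\mid\mathcal F_T\big]\le Y_T/a .$$

Divide $1,\dots,\tau$ into *phases* $1,\dots,I$, the maximal intervals on which the budget of the prefix is constant. Let $B_i$ be the budget in phase $i$. Let $M^i(e)$, $\theta^i$, and $\rho^i$ be the pointwise maxima over this phase. Then $\rho^i$ is a pseudometric.

Let $x^i$ be the load of a feasible routing of the prefix that ends with phase $i$. Put $y^i_e=\max_{i'\le i}x^{i'}_e$. The vectors $y^i$ are nondecreasing in $i$, and

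$$y^i\le u,\qquad r\cdot y^i\le B_1+\dots+B_i\le2B_i. \tag{3}$$

**Partitions.** Given $\sigma$, we construct random partitions $\Pi_i^j$ of the node set $V$. The *scale* $j$ ranges over a finite interval of integers. We take it so large that all positive distances $\rho^i(v,w)$ and all numbers $1/(Nu_e)$ and $4N/u_e$ lie strictly between the extreme values of $2^j$. For $i=I+1$, and for $j$ above the range, let $\Pi_i^j=\{V\}$.

We proceed in order of decreasing $i$, and for each $i$ in order of decreasing $j$. *Step* $(i,j)$ applies Lemma 3.3, with $\rho^i$ and $\Delta=2^j$, to every part of the common refinement of $\Pi_{i+1}^j$ and $\Pi_i^{j+1}$. The result is $\Pi_i^j$.

The step *splits* $v,w$ if they are together in that refinement and apart in $\Pi_i^j$. Two nodes that are apart in $\Pi_i^j$ were split in some step $(i',j')$ with $i'\ge i$ and $j'\ge j$.

Write $\Pi_i^j(v)$ for the part containing $v$, and $\pi_i^j(v)$ for the value of $\pi(v)$ in step $(i,j)$. These values telescope over both indices:

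$$\sum_j\pi_i^j(v)\le L,\qquad
\sum_{a\le i<b}\pi_i^j(v)\le\ln\frac{|\Pi_b^j(v)|}{|\Pi_a^j(v)|}\le L. \tag{4}$$

Lemma 3.3 gives

$$\Pr[\text{step }(i,j)\text{ splits }v,w\mid\sigma]\le\kappa\,2^{-j}\rho^i(v,w)\,\mathbb E[\pi_i^j(v)+\pi_i^j(w)\mid\sigma]. \tag{5}$$

Let $Z_i(e)$ be the sum of $2^j$ over all $j$ such that step $(i,j)$ splits the ends of $e$.

**Lemma 3.4.** *For every outcome,*

$$\sum_{k\le\tau}d_k\,\rho_k(s_k,t_k)\le8\log_2N\cdot\sum_i\sum_ey_e^i\,Z_i(e).$$

*Proof.* Give weight $2^j$ to each set removed in step $(i,j)$. Let $\mu_i(v,w)$ be the total weight of the sets that are removed in the steps $(i,\cdot)$ and contain exactly one of $v,w$. This is a pseudometric.

Let $k$ lie in phase $i$, and let $2^j<\rho_k(s_k,t_k)\le2^{j+1}$. Then $s_k$ and $t_k$ are apart in $\Pi_i^j$. Hence

$$\rho_k(s_k,t_k)\le2\sum_{i'\ge i}\mu_{i'}(s_k,t_k),$$

which also holds if the distance is zero. Since $x^i$ carries all commodities of the first $i$ phases, the triangle inequality yields

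$$\sum_{k\le\tau}d_k\,\rho_k(s_k,t_k)\le2\sum_i\sum_ey_e^i\,\mu_i(e). \tag{6}$$

Fix $e$ and $i$. A set removed in a step $(i',j)$ with $i'\ge i$ contributes to $\mu_{i'}(e)$ only if the ends of $e$ are apart in $\Pi_i^j$. Let $j^*$ be the largest such scale, if there is one. At each scale a node lies in at most $\log_2N$ removed sets, because each of them halves its part. Thus

$$\sum_{i'\ge i}\mu_{i'}(e)\le2\log_2N\cdot2^{j^*+1}\le4\log_2N\cdot\sum_{i'\ge i}Z_{i'}(e).$$

If there is no such scale, the left side is zero. Multiply by $y_e^i-y_e^{i-1}\ge0$, where $y^0=0$, sum over $i$ and $e$, and use (6). □

The next two lemmas bound the contributions of the budgets and of the capacities.

**Lemma 3.5.** $\mathbb E\sum_{i\le I}\theta^iB_i\le1+2L$.

*Proof.* The first index $T$ of phase $i$ is a stopping time. From $T$ on, $B_i\theta_k$ is a supermartingale with values in $[0,1]$. Integrating the maximal inequality over $[1/N,1]$ gives

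$$\mathbb E[B_i\theta^i\mid\mathcal F_T]\le1/N+L\,B_i\theta_T .$$

There are at most $N$ phases. The expectations of the terms $B_i\theta_T$ sum to

$$\mathbb E\Big[\mathbf 1\{c=0\}\sum_{i\le I}B_i/B_I\Big]\le2. \qquad\square$$

For a link $e$, let $J_e$ be the set of scales with $1/(Nu_e)\le2^j\le4N/u_e$. It has $O(L)$ elements.

**Lemma 3.6.** *For every link $e$ and every node $v$,*

$$\mathbb E\sum_{i\le I}M^i(e)\sum_{j\in J_e}\pi_i^j(v)=O(L^2\gamma)\,\big(\Pr[c=e]+1/N\big).$$

*Proof.* Write $J=J_e$ and $j_0=\min J$. We cut time into blocks, bound the weighted number of blocks, and then bound the sum within one block.

*A concave measure of progress.* Let $V_k(r)=\{w:\rho_k(v,w)\le r\}$, and put

$$\psi_k=\sum_{j\in J}\ln\frac n{|V_k(2^j)|}.$$

Let $\omega_l=\ln(l/(l-1))$ for $2\le l\le n$, so that $\sum_l\omega_l=\ln n$. Define

$$b_k(w)=\min\{1+2^{-j_0}\rho_k(v,w),\,2^{|J|}\},\qquad
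R_k=\min\prod_{l=2}^nb_k(w_l)^{\omega_l/\ln n},$$

where the last minimum is over all orderings $w_2,\dots,w_n$ of $V\setminus\{v\}$. Weighted geometric means are concave and nondecreasing. Hence $R_k$ is a concave nondecreasing function of the distances. It is therefore a supermartingale, with values in $[1,2^{|J|}]$.

Since the $\omega_l$ decrease, the minimum is attained by ordering the nodes by distance from $v$. For this ordering,

$$\psi_k=\sum_l\omega_l\,\big|\{j\in J:2^j<\rho_k(v,w_l)\}\big|.$$

Each cardinality differs from $\log_2b_k(w_l)$ by at most 1. Consequently,

$$|\psi_k-\ln n\cdot\log_2R_k|\le L. \tag{7}$$

*The number of blocks.* Put $A_k=M_k(e)+1/N$ and $T_0=1$. Let $T_{\nu+1}$ be the first $k$ with $T_\nu<k\le N+1$ such that

$$A_k\notin[A_{T_\nu}/4,\,2A_{T_\nu}]\quad\text{or}\quad R_k<R_{T_\nu}/4 .$$

If there is none, let $T_{\nu+1}=\infty$. Block $\nu$ is the interval $[T_\nu,T_{\nu+1})$.

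Consider $\Gamma(A,R)=A\,(4+\ln(R/A^2))$ on $[1/N,2]\times[1,2^{|J|}]$. It has positive partial derivatives, and $0\le\Gamma\le O(L)\,A$. Its value at $(aA,bR)$ lies below its tangent plane at $(A,R)$ by

$$A\Big[\Big(a\ln\frac ab-a+b\Big)+(a\ln a-a+1)\Big]\ \ge\ A\big[(\sqrt a-\sqrt b)^2+(\sqrt a-1)^2\big].$$

This is at least $A/8$ if $a\notin[1/4,2]$ or $b<1/4$.

Apply optional stopping between $T_\nu$ and $\min\{T_{\nu+1},N+1\}$. The linear terms have nonpositive expectation. So $\Gamma$ drops in conditional expectation by at least $A_{T_\nu}\Pr[T_{\nu+1}<\infty\mid\mathcal F_{T_\nu}]/8$. The last block contains $N+1$, where $A_{N+1}=1/N$, so it starts with $A_{T_\nu}\le4/N$. Summing gives

$$\mathbb E\sum_{\nu:\,T_\nu<\infty}A_{T_\nu}\le8\,\mathbb E\,\Gamma(A_1,R_1)+\frac4N=O(L)\Big(\Pr[c=e]+\frac1N\Big). \tag{8}$$

*One block.* Let $Y_\nu$ be the sum of $\pi_i^j(v)$ over all $j\in J$ and all phases $i$ that meet block $\nu$. Every maximum $M^i(e)$ is attained in some block. The sum in the lemma is therefore at most $2\sum_\nu A_{T_\nu}Y_\nu$. By (8), it remains to prove

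$$\mathbb E[Y_\nu\mid\mathcal F_T]=O(L\gamma),\qquad T=T_\nu. \tag{9}$$

We may assume $T\le\tau$. Let $i_1$ and $i_2$ be the first and last phase meeting the block, and put

$$\varphi_i=\sum_{j\in J}\ln\frac n{|\Pi_i^j(v)|}.$$

By (4), phases $i_1$ and $i_2$ contribute at most $L$ each. If $i_2>i_1$, the phases between them contribute at most $\varphi_{i_1+1}-\varphi_{i_2}$.

Choose $k$ in both phase $i_2$ and the block. Then $\Pi_{i_2}^j(v)\subseteq V_k(2^j)$ and $R_k\ge R_T/4$. With (7), this gives $\varphi_{i_2}\ge\psi_k\ge\psi_T-4L$. Hence

$$Y_\nu\le6L+\max\{0,\ \varphi_{i_1+1}-\psi_T\}. \tag{10}$$

Choose an integer $\eta=O(\gamma)$ with $2^\eta\ge2L(1+4\kappa L)$. Let $j\in J$ and $w\in V_T(2^{j-2\eta})$. Given $\mathcal F_T$, the distance $\rho_k(v,w)$ exceeds $2^{j-\eta}$ for some $k\ge T$ with probability at most $2^{-\eta}$. For a sequence $\sigma$ on which this does not happen, (4) and (5) give

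$$\Pr[w\notin\Pi_{i_1+1}^j(v)\mid\sigma]\le\sum_{j'\ge j}\kappa\,2^{-j'}2^{j-\eta}\cdot2L\le4\kappa L\,2^{-\eta}.$$

Altogether, $\Pr[w\notin\Pi_{i_1+1}^j(v)\mid\mathcal F_T]\le1/(2L)$.

Call $j$ *bad* if $\Pi_{i_1+1}^j(v)$ contains less than half of $V_T(2^{j-2\eta})$. By Markov's inequality, this has conditional probability at most $1/L$. Every term of $\varphi_{i_1+1}$ is at most $L$, so

$$\begin{aligned}
\varphi_{i_1+1}&\le\sum_{j\in J}\ln\frac{2n}{|V_T(2^{j-2\eta})|}+L\,|\{j\text{ bad}\}|\\
&\le\psi_T+2\eta L+|J|+L\,|\{j\text{ bad}\}|.
\end{aligned}$$

The last term has conditional expectation at most $|J|$. Together with (10), this proves (9). □

*Proof of Theorem 3.2.* By (2) and Lemma 3.4, it suffices to show that $\mathbb E\sum_{i,e}y_e^iZ_i(e)=O(L^2\gamma^2)$.

The ends of a link $e=vw$ are split at most once per scale. Since $y_e^i\le u_e$, the scales below $J_e$ contribute at most $2/N$ over all phases. This is at most 2 over all links. For the other scales, we condition on $\sigma$ and use

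$$\rho^i(v,w)\le M^i(e)/u_e+\theta^ir_e .$$

Suppose that the second term is at least the first. By (4) and (5), the pair $(i,e)$ contributes at most $4\kappa L\,\theta^ir_ey_e^i$ in expectation. By (3) and Lemma 3.5, all such pairs contribute $O(\kappa L^2)$.

Otherwise $\rho^i(v,w)\le2M^i(e)/u_e\le2/u_e$. By property 2 of Lemma 3.3, no step $(i,j)$ with $j$ above $J_e$ splits $v,w$. By (5), the pair $(i,e)$ contributes at most

$$2\kappa\,M^i(e)\sum_{j\in J_e}\mathbb E[\pi_i^j(v)+\pi_i^j(w)\mid\sigma].$$

Since $\sum_e(\Pr[c=e]+1/N)\le2$, Lemma 3.6 bounds the total of these contributions by $O(\kappa L^2\gamma)$. □

### 3.2. Arbitrary Price Functions

We now remove the restrictions on the prices, the demands, and the number of commodities.

**Theorem 3.7.** *For every undirected network with $m$ edges and continuous nondecreasing price functions, there is a deterministic online algorithm for splittable routing with augmentation $O(\log^3m\,(\log\log m)^2)$.*

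*Proof. Reservations.* For each pair of nodes, let $D$ be its total demand so far, including the current commodity. If the pair has no *reservation* of size at least $D$, we create one. Its size is the least power of two that is at least $D$, where negative exponents are allowed.

A reservation is routed like a commodity. Each actual commodity receives a proportional share of the latest reservation of its pair. It therefore suffices to bound the load of the reservations.

The reservations of one pair have distinct sizes, which sum to less than $4D$. The sequence $\sigma'$ of all reservations thus satisfies

$$\mathrm{OPT}(\lambda\sigma')\le\mathrm{OPT}(4\lambda\sigma)\qquad\text{for all }\lambda>0. \tag{11}$$

*Classes.* Let $Q$ be the least power of two with $Q\ge2mn^2$. For $q\in\mathbb Z$, class $q$ consists of the reservations with sizes in $[Q^q,Q^{q+1})$. It has at most $n^2\log_2Q$ members, and only finitely many sequences can occur in it. The classes up to $q$ have total size less than $n^2Q^{q+1}$.

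We form a link instance for class $q$. Each edge $e$ is replaced by parallel links, one for every power of two $u$ in $[Q^q/(2m),\,2n^2Q^{q+1}]$. This link has capacity $u$ and unit price $P_e(u)/u$. The family $\mathcal H$ consists of all possible sequences $\sigma_q$ of the class, with budgets $B(\sigma_q)=\mathrm{OPT}(4\sigma_q)$. The size $N$ is polynomial in $m$.

To check feasibility, take an optimal routing of $4\sigma_q$, divide it by 4, and make each flow thick. The resulting load $x$ satisfies $C(2x)\le B(\sigma_q)$. Each positive $x_e$ lies in $[Q^q/(2m),\,n^2Q^{q+1}]$. Put it on the link with $x_e\le u<2x_e$, where it costs at most $P_e(u)\le P_e(2x_e)$.

Apply Theorem 3.2, and let $F_e^q$ be the total load on the links of $e$. If it is positive, put $z=F_e^q/(4\beta)$. The links with capacity below $z$ carry at most $2\beta z=F_e^q/2$. All others have unit price at least $P_e(z)/z$. The links of $e$ therefore cost at least $2\beta P_e(z)$. The budget bound now gives

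$$C\big(F^q/(4\beta)\big)\le\mathrm{OPT}(4\sigma_q).$$

*Combining the classes.* We make the flow of each reservation thick before using it. Let $g^q\le2F^q$ be the resulting load of class $q$, and let $g=\sum_qg^q$.

If $q$ is the highest class using $e$, then $g_e^q\ge Q^q/(2m)\ge n^2Q^{q-1}$. This exceeds the total size of the classes up to $q-2$. Hence $g_e\le3\max_qg_e^q$. Lemma 2.1 and (11) yield

$$C\big(g/(24\beta)\big)\le\sum_q\mathrm{OPT}(4\sigma_q)\le\mathrm{OPT}(16\sigma). \tag{12}$$

By Lemma 2.1(3), we obtain augmentation $384\beta$. □

The linear programs behind this algorithm have exponential size. At the cost of one logarithm, they can be replaced by SEQ with the exponential prices of [1].

**Proposition 3.8.** *In the setting of Theorem 3.7, augmentation $O(\log^4m\,(\log\log m)^2)$ is achieved by an algorithm that solves at most two convex programs of size polynomial in $m$ per commodity.*

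*Proof.* We replace the algorithm for link instances. One convex program computes the budget, which we round up to a power of two if it is positive. While the budget is zero, only links of price zero are allowed.

Introduce $2N$ resources, one for each link and one for each possible phase. A flow $f$ in phase $i$ consumes $f_e/u_e$ of resource $e$. If $B_i>0$, it also consumes $r\cdot f/B_i$ of resource $i$. Route each commodity so as to minimize $\Phi(y)=\sum_c\exp(y_c/(2\beta))$, where $y$ is the total consumption.

Let $y^k$ be this total after $k$ of the $K$ commodities. Let $b^k$ be the consumption of the algorithm of Theorem 3.2 for commodity $k$. Every entry of $\sum_kb^k$ is at most $\beta$. Convexity, optimality, and monotonicity of $\nabla\Phi$ give

$$\Phi(y^k)-\Phi(y^{k-1})\le\nabla\Phi(y^k)\cdot(y^k-y^{k-1})\le\nabla\Phi(y^k)\cdot b^k\le\nabla\Phi(y^K)\cdot b^k .$$

Summing yields $\Phi(y^K)-2N\le\Phi(y^K)/2$. So no resource is consumed beyond $2\beta\ln(4N)$. Since the budgets grow geometrically, both bounds of Theorem 3.2 hold with $O(\beta L)$ in place of $\beta$. □

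The next result shows that a single logarithm does not suffice.

**Proposition 3.9.** *On the undirected grid with $2^h$ rows and $2^h+1$ columns, no augmentation $\alpha<h^2/4$ can be guaranteed. Hence augmentation $\Omega(\log^2m)$ is necessary.*

*Proof.* Number the rows $1,\dots,2^h$ and the columns $0,\dots,2^h$. All $4^h$ horizontal edges are steep. The two outer columns have *level* 0, and their edges are free. For $1\le j\le h$, a column has level $j$ if its number is an odd multiple of $2^{h-j}$. For $1\le k\le h$, a vertical edge between rows $a$ and $a+1$ has *height* $k$ if $a$ is an odd multiple of $2^{k-1}$.

There are $h^2$ rounds $(j,k)$, numbered $\nu=1,\dots,h^2$ in lexicographic order. The edges of level $j$ and height $k$ belong to round $(j,k)$ and have constant price $W^\nu$. In this round, a demand $2^{k-1}/\alpha$ arrives between the ends of each of them. The total demand of the round is $2^{j+h-2}/\alpha$.

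Let $\sigma_\nu$ be the prefix up to round $\nu$. We route $\alpha\sigma_\nu$ as follows. Commodities of earlier rounds use their own edges. A commodity of the current round spreads within its column over the rows $a-2^{k-1}+1,\dots,a$, with one unit per row. It moves $2^{h-j}$ steps to the right and reaches a column of lower level. It then returns along the rows $a+1,\dots,a+2^{k-1}$ and gathers at its destination.

This routing puts at most one unit on each horizontal edge. Its vertical edges are free or belong to earlier rounds. Thus $\mathrm{OPT}(\alpha\sigma_\nu)\le c_hW^{\nu-1}$, where $c_h$ depends only on $h$.

By (1), in round $\nu$ the algorithm sends at most $c_h/W$ through edges of rounds $\nu$ and later. For large $W$, at least half of the demand of the round avoids them. This flow must pass from row $a$ to row $a+1$ in a column of level below $j$. Each of its paths therefore has at least $2^{h-j+1}$ horizontal edges.

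So every round adds at least $4^h/(4\alpha)$ to the total horizontal load. In the end, some steep edge has load at least $h^2/(4\alpha)>1$. A large $\Lambda$ contradicts (1). □

### 3.3. Single-Source Single-Destination Networks

With only two terminals we can determine the exact order.

**Theorem 3.10.** *If all commodities have the same source and the same destination, the best augmentation that can be guaranteed for splittable routing is $\Theta(\log m)$. This holds both in directed and in undirected networks.*

*Proof.* Create reservations as in Theorem 3.7. Route each by a thick version of a flow that is optimal for this reservation alone.

Let $d$ be the largest size of a reservation using an edge $e$. It puts at least $d/(2m)$ on $e$. The sizes below $d/(2m)$ sum to less than $d/m$, and at most $\log_2m+2$ sizes lie in $[d/(2m),d]$. The load of $e$ is thus at most $\log_2m+4$ times its largest single contribution. Lemma 2.1 and (11) give augmentation $8(\log_2m+4)$.

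The lower bound uses a network similar to the generalized Braess graphs of [14]. Take a path $v_0,\dots,v_{3^h}$ of steep edges. Join $v_l$ by a *spoke* to $s$ if $l$ is even, and to $t$ if $l$ is odd. The level of this spoke is the least $i\ge0$ such that $3^{h-i}$ divides $l$, and its price is the constant $W^i$. Commodities $0,\dots,h$ arrive, and the total demand after commodity $i$ is $3^i/\alpha$.

The spokes of level at most $i$ lead alternately to $s$ and $t$. They cut the path into $3^i$ segments. Sending one unit over each segment gives $\mathrm{OPT}(\alpha\sigma_i)\le2\cdot3^iW^i$ for the prefix $\sigma_i$.

Commodity $i$ has demand at least $2\cdot3^{i-1}/\alpha$. For large $W$, at least half of it avoids the spokes of higher level, and hence uses at least $3^{h-i}$ steep edges. Each commodity therefore raises the average load of the steep edges by at least $1/(3\alpha)$. For large $\Lambda$, this forces $\alpha\ge(h+1)/3$.

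In the directed case, orient the spokes away from $s$ and towards $t$. Replace each steep edge by two opposite steep arcs. The same argument gives $\alpha\ge(h+1)/6$. □

**Remark 3.11.** Theorem 3.8 of the report version of [7] asserts that SEQ is optimal in all single-source single-destination networks. The lower bound shows that this cannot hold. The proof there assumes that a path keeps its price if the last commodity does not use that path, but the commodity may use some of its arcs. The journal version restricts the claim to parallel arcs.

## 4. Unsplittable Routings

Now each commodity must use a single path. We compare with the unsplittable offline optimum $\mathrm{OPT}_u$. Parts 1–3 of Lemma 2.1 remain valid. So does Proposition 3.9, after dividing its commodities into pieces of demand $1/\alpha$.

**Theorem 4.1.** *For every undirected network with continuous nondecreasing price functions, there is a deterministic online algorithm for unsplittable routing with $\mathrm{ALG}(\sigma)\le\mathrm{OPT}_u(\alpha\sigma)$ for all $\sigma$, where $\alpha=O(\log^4m\,(\log\log m)^2)$.*

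*Proof.* Call a commodity *small* if its demand is at most $D/(2m)$, where $D$ is the total demand of its pair up to and including it. Otherwise call it *large*.

*Small commodities.* Compute the thick reservations of Theorem 3.7 for the whole sequence. Send a small commodity along a path of the latest reservation of its pair that is not yet filled by small commodities. Such a path exists, because the reservation has size at least $D$. Its flow is at least $D/(2m)$, so no path is filled to more than twice its flow. By (12), the load $f'$ of the small commodities satisfies

$$C\big(f'/(48\beta)\big)\le\mathrm{OPT}(16\sigma). \tag{13}$$

*Large commodities of one size.* Round the large demands up to powers of two, and let $\sigma_d$ be the subsequence with rounded demand $d$. Put $c_e=P_e(d)/d$. An unsplittable routing of $\sigma_d$ has load 0 or at least $d$ on each edge. Raising the prices to $p_e+c_e$ therefore at most doubles its cost.

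Apply Theorem 3.7 with these prices. After rescaling, we obtain a splittable online routing of $\sigma_d$ whose load $F$ satisfies

$$C(F/\alpha_0)+c\cdot F/\alpha_0\le2\,\mathrm{OPT}_u(\sigma_d).$$

Here $\alpha_0=O(\log^3m\,(\log\log m)^2)$, and we may assume $\alpha_0\ge\log_2m$.

We round this routing with a pessimistic estimator [13]. Let $H$ be the rounded load. The flow $f$ of a new commodity, divided by $d$, is a distribution on paths. Condition it on the paths whose $c$-length is at most twice the mean. Edge $e$ is then used with probability at most $2f_e/d$. Consequently

$$\sum_e2^{H_e/d}\exp(-2F_e/d)$$

does not increase in expectation. Choose one of these paths for which it does not increase. The sum stays at most $m$, and hence

$$H_e\le3F_e+d\log_2m,\qquad c\cdot H\le2\,c\cdot F .$$

For $z=H_e/(4\alpha_0)$ we get $z\le\max\{F_e/\alpha_0,\,d\}$. Therefore $P_e(z)\le P_e(F_e/\alpha_0)+c_ez$. Summing over the edges and using convexity gives

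$$C\big(H/(8\alpha_0)\big)\le\mathrm{OPT}_u(\sigma_d).$$

*Combining the sizes.* A pair has fewer than $4m$ commodities in $\sigma_d$. Indeed, each has true demand above $d/2$, and $D<2md$ when the last one arrives. The total demand of $\sigma_d$ is thus at most $2mn^2d\le Qd$.

Let $d$ be the largest size using an edge. It contributes at least $d$, while all sizes up to $d/(2Q)$ together contribute at most $d$. The load of the edge is therefore at most $\log_2Q+2$ times the largest contribution of one size. By Lemma 2.1, the load $f''$ of the large commodities satisfies

$$C\Big(\frac{f''}{8\alpha_0(\log_2Q+2)}\Big)\le\mathrm{OPT}_u(2\sigma). \tag{14}$$

By convexity, (13) and (14) give $C((f'+f'')/\lambda)\le\mathrm{OPT}_u(16\sigma)$ for some $\lambda=O(\alpha_0\log m)$. Lemma 2.1(3) completes the proof. □

## 5. Final Comments and Future Research

For unrestricted price functions, the required augmentation is at least linear in directed networks and polylogarithmic in undirected ones. We have not determined the exponent of the logarithm. It lies between 2 and 3 for splittable routings, and between 2 and 4 for unsplittable ones.

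The most likely place for an improvement is Lemma 3.4, where a link on the boundary of a part may be charged again each time that part is halved. We do not know whether this can be avoided, even in planar networks. It is also open whether the bound of Theorem 3.7 can be attained in polynomial time, and whether it extends to commodities that leave the network.
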